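\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmo}{\{\pm 1\}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of the Asymmetry Gap in Binary Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro found
$2^r$ Euclidean points whose neighborhood relation can be hashed into
$2r$ bits with two code maps, but needs at least $2^r/2$ bits with one.
We give a simpler proof. The points are the rows and columns of a grid,
and the lower bound comes from comparing the entries of one matrix with
their average. The same argument raises the bound to $2^r-2$, which is
exact for this example.
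\end{abstract}

\section{Introduction}

A binary hash replaces each object by a short string of bits, so that
similarity can be tested by thresholding a hamming distance. A
\emph{symmetric} hash compares $f(x)$ with $f(x')$. An
\emph{asymmetric} hash compares $f(x)$ with $g(x')$, where $g$ is a
second map. Neyshabur et al.~\cite{NYMSS13} showed that the second map
can shorten the code exponentially, even when ``similar'' just means
``within Euclidean distance one''.

In their example the $n=2m$ objects form a complete bipartite graph
$K_{m,m}$. They obtain the points by prescribing a Gram matrix, proving
it positive definite with the Gershgorin circle theorem, and factoring
it. They then show that a symmetric code needs $m$ bits by estimating a
quadratic form in terms of the unknown threshold. The same graph appears
in the follow-up work \cite{NMS14}, and has also been studied in
geometry. Reiterman, R\"odl and \v{S}i\v{n}ajov\'a proved that
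representing it by a Euclidean distance threshold takes at least $m$
dimensions (see \cite[Theorem 2]{BL05}, and also \cite{Maehara91}),
which implies the bound of $m$ bits. Later, David, Karthik and
Laekhanukit \cite[Theorem 10]{DKL18} proved the bound $m$ for codes over
any alphabet, through a coordinatewise inequality between expected
hamming distances. For binary codes, they place the minimal length
between $m$ and $m^2$.

In this paper we keep the graph and the asymmetric code of
\cite{NYMSS13}, and simplify the other two steps. For the points we use
edge-incidence vectors, a standard device; up to scaling and the order
of coordinates, they are the vectors of \cite[Corollary 12]{DKL18}. For
the lower bound we look only at the side of the graph whose average
codeword is longer. Its pairwise inner products must all lie below their
own average unless the diagonal is counted, and this forces the
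diagonal, which is the code length, to be large. The argument is in the
style of Plotkin's bound \cite{Plotkin60}, and gives $2m-2$ in place of
$m$. It relies on none of the results just cited.

\section{Minimum Code Lengths and the Exponential Gap}

Let $\cX$ be a finite set with a similarity $S:\cX\times\cX\to\pmo$. Two
maps $f,g:\cX\to\pmo^k$ form a \emph{code of length $k$} for $S$ if
there is a threshold $\theta\in\R$ with
\[
  S(x,x')\,\bigl(\inner{f(x),g(x')}-\theta\bigr)>0
  \qquad\text{for all } x,x'\in\cX .
\]
As in \cite{NYMSS13}, let $k_a(S)$ be the least length of a code, and
$k_s(S)$ the least length of a symmetric code, i.e.~one with $f=g$.
Words of length $k$ at hamming distance $d$ have inner product $k-2d$.
In particular, two unequal inner products differ by at least $2$.

How far apart can $k_a$ and $k_s$ be? The following is Theorem 1 of
\cite{NYMSS13}, with its lower bound $2^r/2$ strengthened.

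\begin{theorem}\label{thm:gap}
For every integer $r\ge1$ there are $n=2^r$ points in Euclidean space
whose similarity
\[
  S(x,x')=\begin{cases}
     1 & \text{if } \norm{x-x'}\le 1,\\
    -1 & \text{if } \norm{x-x'}>1
  \end{cases}
\]
has $k_a(S)\le 2r$ and $k_s(S)\ge\max\{2^r/2,\;2^r-2\}$.
\end{theorem}

\begin{proof}
For $r=1$, two points at distance $2$ have $k_a=k_s=1$. So let $r\ge2$
and $m=n/2$, and note that $n-2\ge n/2$.

\emph{The points.} Take the indicator vectors of the $m$ rows and $m$
columns of an $m\times m$ grid, divided by $\sqrt{2m-1}$. Two parallel
lines differ in $2m$ cells, while a row and a column differ in $2m-2$.
So the dissimilar pairs are exactly the pairs of distinct parallel
lines.

\emph{The asymmetric code.} Give the lines distinct names
$c_x\in\pmo^r$. Let $s_x\in\pmo^r$ be all $+1$ if $x$ is a row and all
$-1$ if it is a column, and put $f(x)=(c_x,s_x)$ and $g(x)=(c_x,-s_x)$.
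Then $\inner{f(x),g(x')}$ equals $0$ if $x=x'$, equals
$\inner{c_x,c_{x'}}+r\ge0$ for a row and a column, and equals
$\inner{c_x,c_{x'}}-r\le-2$ for distinct parallel lines. Taking
$\theta=-1$ gives $k_a(S)\le2r$.

\emph{The symmetric bound.} Let a symmetric code of length $k$ assign
the words $u_1,\dots,u_m$ to the rows and $v_1,\dots,v_m$ to the
columns, with averages $\bar u$ and $\bar v$. By symmetry assume
$\norm{\bar v}\le\norm{\bar u}$. The $m^2$ entries of the matrix
$A_{ij}=\inner{u_i,u_j}$ have average $\mu=\norm{\bar u}^2$, and by
Cauchy--Schwarz the row--column products $\inner{u_p,v_q}$ have average
$\inner{\bar u,\bar v}\le\mu$. An off-diagonal entry of $A$ belongs to a
dissimilar pair, so it is at least $2$ below every row--column product,
and hence at least $2$ below $\mu$. The diagonal must make up this
deficit. Each diagonal entry equals $k$, and there are $m-1$
off-diagonal entries for each diagonal one, so
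\[
  k\;\ge\;\mu+2(m-1)\;\ge\;n-2. \qedhere
\]
\end{proof}

Like the proofs in \cite{NYMSS13,DKL18}, this one compares averages
within and across the two sides. Choosing the side with the longer
average reduces the comparison to a single block, and measuring entries
against $\mu$ removes the threshold, which therefore need not be
normalized, bounded or cancelled. The extra factor of two costs only the
observation that $\mu$ is a square.

\section{Optimal Symmetric Codes}

The proof of Theorem \ref{thm:gap} is complete. We add that its
averaging step loses nothing, since a Hadamard code attains the bound.

\begin{theorem}\label{thm:exact}
For $r\ge2$, the similarity constructed above has $k_s(S)=2^r-2$.
\end{theorem}

\begin{proof}
Index both the rows and the columns by $i\in\mathbb{F}_2^{r-1}$. Let
$h_i\in\pmo^{m-1}$ list the signs $(-1)^{i\cdot y}$ over all nonzero
$y\in\mathbb{F}_2^{r-1}$. For $i\ne j$ the signs $(-1)^{(i+j)\cdot y}$
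sum to zero over all $y$, so omitting $y=0$ leaves
$\inner{h_i,h_j}=-1$. Encode row $i$ as $(h_i,h_i)$ and column $i$ as
$(h_i,-h_i)$. The inner product is $-2$ for distinct parallel lines, $0$
for a row and a column, and positive for a line with itself. With
$\theta=-1$ this is a symmetric code of length $2m-2=2^r-2$.
\end{proof}

\section{Summary}

The exponential gap between symmetric and asymmetric binary hashes
follows from counting cells in a grid, writing down a code, and one use
of the Cauchy--Schwarz inequality. No eigenvalue estimate or matrix
factorization is needed, and the lower bound involves no computation
with the threshold. The resulting bound is about twice the original
one, and is the exact symmetric code length of $K_{m,m}$ whenever
$m\ge2$ is a power of two.

\begin{thebibliography}{9}

\bibitem{BL05}
Y.~Bilu and N.~Linial.
Monotone maps, sphericity and bounded second eigenvalue.
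\emph{J. Combin. Theory Ser. B}, 95, 2005. arXiv:math/0401293.

\bibitem{DKL18}
R.~David, Karthik~C.~S., and B.~Laekhanukit.
On the complexity of closest pair via polar-pair of point-sets.
In \emph{SoCG}, 2018. Numbering as in arXiv:1608.03245.

\bibitem{Maehara91}
H.~Maehara.
Dispersed points and geometric embedding of complete bipartite graphs.
\emph{Discrete Comput. Geom.}, 6, 1991.

\bibitem{NMS14}
B.~Neyshabur, Y.~Makarychev, and N.~Srebro.
Clustering, Hamming embedding, generalized LSH and the max norm.
arXiv:1405.3167, 2014.

\bibitem{NYMSS13}
B.~Neyshabur, P.~Yadollahpour, Y.~Makarychev, R.~Salakhutdinov, and
N.~Srebro.
The power of asymmetry in binary hashing.
arXiv:1311.7662, 2013.

\bibitem{Plotkin60}
M.~Plotkin.
Binary codes with specified minimum distance.
\emph{IRE Trans. Inform. Theory}, 6:445--450, 1960.

\end{thebibliography}
\end{document}
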